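# A Logarithmic Law for Learning with $\alpha$-Dropout

Claude

*Autonomous unpublished manuscript*

## Abstract

In $\alpha$-Dropout, each feature is kept with probability $\varepsilon$ and otherwise replaced by a constant $\alpha$. We determine how many samples this constant can save. The data are $n$ samples of a balanced Gaussian mixture in dimension $p=e^{o(n)}$, with fixed sparse means $\pm\mu$. The classifier is linear, $\ell_2$-penalized and trained on the loss averaged over the masks, with $\varepsilon$ fixed. With the square loss, of order $p$ samples are needed whatever $\alpha$. With the hinge loss and $|\alpha|\to\infty$, there is a sharp threshold at
$$n^\star=\frac{p}{8\varepsilon(1-\varepsilon)\|\mu\|_\infty^2\log|\alpha|}.$$
Below it, every penalty gives a test error tending to $1/2$. Above it, we compute the optimal error exactly, and this is the Bayes error when the nonzero entries of $\mu$ have equal magnitude. No fixed convex, non-increasing, Lipschitz classification loss improves the order $p/\log|\alpha|$, and for $\varepsilon=1/2$ none improves the constant.

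## 1. Introduction

Dropout (Srivastava et al., 2014) sets randomly chosen features to zero during training. Seddik et al. (2020) proposed setting them to another value $\alpha$. They analyzed a ridge classifier on a Gaussian mixture with $p/n\to c$, and reported that a nonzero $\alpha$ can substantially lower the test error. This leaves open how large the benefit can be once the penalty and the loss are also chosen well.

Without Dropout, the benchmark is known. For balanced classes with means $\pm\mu$, the best limiting error of an $\ell_2$-penalized convex classifier is $Q(\|\mu\|^2/\sqrt{\|\mu\|^2+c})$ (Lelarge & Miolane, 2019; Mignacco et al., 2020). These classifiers are rotation equivariant, so they need of order $p$ samples even when $\mu$ is sparse.

Dropout is not rotation equivariant. It acts to first order as an adaptive $\ell_2$ penalty (Wager et al., 2013), although its inductive bias differs from that of the usual penalties (Helmbold & Long, 2015). Chen et al. (2014) gave algorithms for the mask-averaged hinge loss. Verchand & Montanari (2024) obtained exact asymptotics for imputed logistic regression with delocalized signals. Tahmassebpur et al. (2026) found that heavy replacement noise drives wide networks towards the nearest-centroid rule. To our knowledge, no earlier result shows that the fill value can change the order of the sample complexity, or bounds that change.

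We prove both for a fixed sparse $\mu$ and the mask-averaged loss. A large $\alpha$ turns the ordinary support vector machine into the *shrunken* centroid rule of Tibshirani et al. (2002), and divides the required sample size by a multiple of $\log|\alpha|$. We find the exact constant, and show that a logarithmic gain is the most that any convex, non-increasing, Lipschitz classification loss can obtain. In the proportional regime, fixed values of $\alpha$, of the penalty and of the number of masks bring the error arbitrarily close to the Bayes error $Q(\|\mu\|)$, below the benchmark above.

*Notation:* $\odot$ is the entrywise product, $\mathbf 1$ the all-ones vector and $Q$ the standard Gaussian tail function. We write $\delta=1-\varepsilon$ and $c=p/n$. For $0\le\lambda<\|\mu\|_\infty$, the vector $\mu_\lambda$ has entries $\operatorname{sign}(\mu_j)(|\mu_j|-\lambda)_+$, and $u_\lambda=\mu_\lambda/\|\mu_\lambda\|$.

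## 2. Model and Problem Statement

Half of the labels $y_1,\dots,y_n$ equal $1$ and half equal $-1$. The features are $x_i=y_i\mu+z_i$, with independent $z_i\sim\mathcal N(0,I_p)$. A mask $b\in\{0,1\}^p$ has independent Bernoulli$(\varepsilon)$ entries and produces
$$\tilde x_i=b\odot x_i+\alpha(\mathbf 1-b).$$
Given a convex loss $\ell$ and a penalty $\gamma>0$, the weights $\hat w_\gamma$ minimize, jointly with an intercept $w_0$,
$$\mathcal E(w,w_0)=\frac1n\sum_{i=1}^n\mathbb E_b\,\ell\big(y_i(w^\top\tilde x_i+w_0)\big)+\gamma\|w\|^2. \tag{1}$$
This is the objective of Dropout when the masks are redrawn at every pass. In its *$K$-mask version*, $\mathbb E_b$ is replaced by an average over $K$ independent masks per sample.

A test point $x$ is not masked and is assigned to the class $\operatorname{sign}(w^\top x)$. The test error is therefore
$$\operatorname{Err}(w)=Q\big(\mu^\top w/\|w\|\big),\qquad \operatorname{Err}(0)=1/2.$$
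The classifier of Seddik et al. (2020) is the case $\ell(s)=(1-s)^2$, $K=1$. Their centering amounts to fitting $w_0$ and discarding it at test time, and their standardization rescales $\gamma$.

We call $\ell$ *admissible* if it is convex, nonnegative, non-increasing and Lipschitz, with $\ell'(0^+)<0$. Examples are the hinge loss $(1-s)_+$ and the logistic loss $\log(1+e^{-s})$. The loss never depends on $n$. We ask how small $\operatorname{Err}(\hat w_\gamma)$ can be, as a function of $n$, $p$ and $\alpha$.

## 3. Main Results

Both $p$ and $\alpha$ are deterministic and may depend on $n$. Limits of random quantities are in probability.

**Assumption 3.1** (Growth rate). *As $n\to\infty$ along any sequence of even integers,*

1. *$\varepsilon\in(0,1)$ is fixed, the first $k$ entries of $\mu$ are fixed and not all zero, and the others vanish;*
2. *$\log p=o(n)$;*
3. *$|\alpha|+c\to\infty$ and $\dfrac{p}{8\varepsilon\delta\,n\log(2+|\alpha|)}\to\tau^2$, with $\tau\in[0,\infty]$.*

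By item 3, $\tau<\infty$ implies $|\alpha|\to\infty$, and $\tau>0$ implies $c\to\infty$.

The lower bounds hold simultaneously for all penalties in a range $\Gamma$, so they cover data-driven tuning. If $|\alpha|\to\infty$, then $\Gamma=(0,\infty)$. Otherwise $\Gamma=[\gamma_n,\infty)$, for any given sequence $\gamma_n=e^{-o(p/n)}$.

### 3.1. Lower Bounds on the Generalization Error

For the two most common smooth losses, no fill value changes the order of the sample complexity.

**Proposition 3.2.** *Under items 1 and 2 of Assumption 3.1, for any sequence $\alpha$:*

*(a) For the square loss, in (1) or in its one-mask version, there is $C=C(\mu,\varepsilon)$ such that, if $p\ge Cn$, then $\inf_{\gamma>0}\operatorname{Err}(\hat w_\gamma)\ge Q(C\sqrt{n/p})$ with probability tending to one.*

*(b) For the logistic loss in (1), if $p/n\to\infty$, then $\inf_{\gamma\in\Gamma}\operatorname{Err}(\hat w_\gamma)\to1/2$.*

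The next result limits what any admissible loss can do.

**Theorem 3.3** (Lower bound for all admissible losses). *Under Assumption 3.1, let $\ell$ be admissible and $\bar\tau=2\min(\varepsilon,\delta)\,\tau$. Then*
$$\inf_{\gamma\in\Gamma}\operatorname{Err}(\hat w_\gamma)\ \ge\ Q\Big(\sqrt{\textstyle\sum_{j:|\mu_j|\ge\bar\tau}\mu_j^2}\Big)-o_P(1).$$

Features weaker than $\bar\tau$ thus contribute nothing. In particular, when $|\alpha|\to\infty$, no admissible loss beats random guessing if $\lim n/n^\star<4\min(\varepsilon,\delta)^2$.

### 3.2. Generalization Performance of the Hinge Loss

**Theorem 3.4** (Limit of the weights). *Under Assumption 3.1, let $\ell$ be the hinge loss, let $\tau<\lambda<\|\mu\|_\infty$ and set $\gamma=\varepsilon|\alpha|\,\|\mu_\lambda\|_1/4$. Then*
$$\Big\|\,|\alpha|\hat w_\gamma-\frac{2\mu_\lambda}{\|\mu_\lambda\|_1}\Big\|\to0.$$
*The same holds for the $K$-mask version if $\alpha^2p/(nK)\to0$.*

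The classifier therefore soft-thresholds $\mu$ at any prescribed level above $\tau$, although (1) has no $\ell_1$ term. No other penalty does better.

**Theorem 3.5** (Optimal error and sharp threshold). *Under Assumption 3.1, for the hinge loss in (1),*
$$\inf_{\gamma\in\Gamma}\operatorname{Err}(\hat w_\gamma)\to\begin{cases}Q(\mu^\top u_\tau)&\text{if }\tau<\|\mu\|_\infty,\\[2pt] 1/2&\text{if }\tau>\|\mu\|_\infty.\end{cases}$$

When $|\alpha|\to\infty$ we have $\tau^2=\|\mu\|_\infty^2\lim n^\star/n$, so the transition occurs at $n^\star$. For $\varepsilon=1/2$ we have $\bar\tau=\tau$, so by Theorem 3.3 this threshold is the smallest among all admissible losses.

**Corollary 3.6** (Proportional regime). *Let $\mu$ and $\varepsilon$ be as in item 1 of Assumption 3.1, and let $p/n$ have a limit in $(0,\infty)$. For every $\rho>0$ there are $\alpha$, $\gamma$ and $K$, independent of $n$, such that the $K$-mask hinge classifier satisfies $\limsup_n\mathbb E\operatorname{Err}(\hat w_\gamma)\le Q(\|\mu\|)+\rho$.*

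The following intuition is not used in the proofs. The hinge loss is affine on $[-1,1]$, where the noise created by $\alpha$ averages out. Only rare masks, of probability about $1/|\alpha|$, push a score past the margin. On such masks, large weights add up in absolute value, while many small weights behave like a Gaussian variable (compare Montgomery-Smith, 1990). For $W=|\alpha|w$, this imposes the budget
$$\|W_{\rm large}\|_1+\sqrt{8\varepsilon\delta\log|\alpha|}\;\|W_{\rm small}\|_2\le2.$$
One unit of budget earns $|\mu_j|$ if spent on feature $j$, and $\tau$ if spent on fitting the noise. A related correspondence, between worst-case perturbations and norm penalties for the hinge loss, is due to Xu et al. (2009).

## 4. Examples

Take $\mu=(2,2,-2,-2,0,\dots,0)$, the mean in Figure 2 of Seddik et al. (2020). Here $u_\lambda=\mu/4$ for every $\lambda<2$. As $|\alpha|\to\infty$, the optimal hinge error therefore jumps from $1/2$ to the Bayes error $Q(4)\approx3\cdot10^{-5}$ at $n^\star=p/(32\varepsilon\delta\log|\alpha|)$. Above the threshold, any fixed ratio $\gamma/|\alpha|\in(0,\varepsilon(2-\tau))$ attains it. At $p/n=100$, the benchmark without Dropout is $Q(16/\sqrt{116})\approx0.07$, whereas Corollary 3.6 approaches $Q(4)$.

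For $\mu=(2,1,0,\dots,0)$, the features appear one at a time. The optimal error is $1/2$ for $\tau>2$ and $Q(2)$ for $1\le\tau<2$. It then decreases continuously to $Q(\sqrt5)$ as $\tau\downarrow0$.

## 5. Conclusion and Discussion

On sparse Gaussian mixtures, the fill value saves a factor of order $\log|\alpha|$ in sample size, and no admissible loss saves more. The hinge loss obtains this factor, while the square and logistic losses do not.

The result marks a limit of the method and is not a practical recommendation. The fill value must be exponentially large in $p/n$, and our guarantee uses many masks, whereas explicit thresholding needs only $n\gg\log p$. We have not treated the critical case $\tau=\|\mu\|_\infty$, or admissible losses with exponentially small penalties when $\alpha$ stays bounded. We also do not know whether another loss improves the constant when $\varepsilon\ne1/2$.

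## References

- Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities*. Oxford, 2013.
- Chen, N., Zhu, J., Chen, J., and Zhang, B. Dropout training for support vector machines. *AAAI*, 2014.
- Devroye, L. and Lugosi, G. Local tail bounds for functions of independent random variables. *Ann. Probab.*, 2008.
- Helmbold, D. and Long, P. On the inductive bias of dropout. *JMLR*, 2015.
- Keller, N. and Klein, O. Biased halfspaces, noise sensitivity, and local Chernoff inequalities. *Discrete Analysis*, 2019.
- Lelarge, M. and Miolane, L. Asymptotic Bayes risk for Gaussian mixture in a semi-supervised setting. *CAMSAP*, 2019.
- Mignacco, F., Krzakala, F., Lu, Y. M., and Zdeborová, L. The role of regularization in classification of high-dimensional noisy Gaussian mixture. arXiv:2002.11544, 2020.
- Montgomery-Smith, S. The distribution of Rademacher sums. *Proc. AMS*, 1990.
- Seddik, M. E. A., Couillet, R., and Tamaazousti, M. A random matrix analysis of learning with $\alpha$-Dropout. *ICML Artemiss Workshop*, 2020.
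- Srivastava, N., Hinton, G., Krizhevsky, A., Sutskever, I., and Salakhutdinov, R. Dropout: a simple way to prevent neural networks from overfitting. *JMLR*, 2014.
- Tahmassebpur, J., Bhuiyan, A., Kim, H., and Lesser, O. Neural networks become centroid classifiers when trained on heavily corrupted inputs. arXiv:2606.11319, 2026.
- Talagrand, M. How much are increasing sets positively correlated? *Combinatorica*, 1996.
- Tibshirani, R., Hastie, T., Narasimhan, B., and Chu, G. Diagnosis of multiple cancer types by shrunken centroids of gene expression. *PNAS*, 2002.
- Verchand, K. A. and Montanari, A. High-dimensional logistic regression with missing data: imputation, regularization, and universality. arXiv:2410.01093, 2024.
- Vershynin, R. *High-Dimensional Probability*. Cambridge, 2018.
- Wager, S., Wang, S., and Liang, P. Dropout training as adaptive regularization. *NeurIPS*, 2013.
- Xu, H., Caramanis, C., and Mannor, S. Robustness and regularization of support vector machines. *JMLR*, 2009.

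## A. Proofs

Negating $(x_i,y_i,\alpha,w_0)$ preserves both (1) and the model, so we take $\alpha\ge0$. Rescaling $\gamma$, we take admissible losses to be $1$-Lipschitz. The positive constants $C$ and $a$ may change from line to line, and depend only on $\mu,\varepsilon,\ell$ and the fixed parameters $\eta,\lambda$ below. Put $\xi=b-\varepsilon\mathbf 1$.

For a unit vector $u$ and $U=u^\top\xi$,
$$\mathbb E(|U|-R)_+\le e^{-R^2}\quad(R\ge1),\qquad \mathbb P(U\ge a_0)\ge a_0, \tag{2}$$
where $a_0=a_0(\varepsilon)>0$. The first bound integrates Hoeffding's inequality. For the second, Hölder's inequality gives $\mathbb EU_+\ge\frac12(\mathbb EU^2)^{3/2}(\mathbb EU^4)^{-1/2}\ge a$, and the Paley–Zygmund inequality concludes. The same argument covers unequal Bernoulli parameters bounded away from $0$ and $1$.

Let $T=d^\top b$. Call $A\subseteq\{0,1\}^p$ a *threshold set for $d$* if $\{T>s\}\subseteq A\subseteq\{T\ge s\}$ for some $s$. If $d_j\ne0$, then
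$$\mathbb E[1_A\xi_j]=\operatorname{sign}(d_j)\,\varepsilon\delta\,\mathbb P(\text{flipping }b_j\text{ changes }1_A). \tag{3}$$
For unbiased bits, estimates of the following kind are due to Devroye & Lugosi (2008) and Keller & Klein (2019). We give a proof that allows bias and ties.

**Lemma A.1** (Threshold sets). *Let $d\neq0$ and $0<t<1$.*

*(a) If $\mathbb P(T>s)\le t$, then $\mathbb E(T-s)_+^2\le C\|d\|^2t/\log(1/t)$.*

*(b) If $A$ is a threshold set of probability $t$ and $|d_j|\ge\eta\|d\|$, then $|\mathbb E[1_A\xi_j]|\ge t\big(\min(\varepsilon,\delta)-C/\log(1/t)\big)$.*

*(c) If moreover $t\le1/2$, then $\sum_{l\in H}|\mathbb E[1_A\xi_l]|\ge at$, where $H=\{l:|d_l|\ge\|d\|_\infty/4\}$.*

*Proof.* Let $b^{(l)}$ be $b$ with bit $l$ flipped, and $\mathcal D(f)=\sum_l\mathbb E(f(b)-f(b^{(l)}))^2$. We use the inequalities $\operatorname{Var}f\le\mathcal D(f)$ and $\operatorname{Ent}(f^2)\le C\mathcal D(f)$ (Boucheron et al., 2013, Theorems 3.1 and 5.2).

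(a) Take $f=(T-s)_+$. Flipping bit $l$ changes $f$ by at most $|d_l|$, and only if $f(b)$ or $f(b^{(l)})$ is positive. Hence $\mathcal D(f)\le C\|d\|^2t$. Jensen's inequality gives $\operatorname{Ent}(f^2)\ge\mathbb Ef^2\log(1/t)$.

(b) Let $B$ be the part of $A$ on which flipping $b_j$ increases $T$. The flip maps $B$ into $\{T\ge s+|d_j|\}$ and changes probabilities by a bounded factor. By (a), $\mathbb P(B)\le Ct/\log(1/t)$. Finally, $|\mathbb E[1_A\xi_j]|$ equals $\delta t-\mathbb P(B)$ if $d_j>0$, and $\varepsilon t-\mathbb P(B)$ if $d_j<0$.

(c) Applying (b) to a largest coordinate settles the case $t\le t_0$, for some constant $t_0\le1/2$. Let $t\ge t_0$ and $D=\|d\|_\infty$, and note that $|H|\le16/\eta^2$. Let $\pi$ be the probability that the section of $A$ obtained by fixing the bits outside $H$ is neither empty nor full. By (3), the sum in (c) is at least $\varepsilon\delta\min(\varepsilon,\delta)^{|H|}\pi$. It suffices to show $\pi\ge a$, so assume $\pi<t_0/2$.

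Write $T=T_H+T'$, where $T_H$ collects the terms in $H$. The open interval $\mathcal I=(s-\max T_H,\ s-\min T_H)$ has length at least $D$, and $\mathbb P(T'\in\mathcal I)\le\pi$. A full section requires $T'\ge\sup\mathcal I$, so this event has probability at least $t_0/2$. An empty section requires $T'\le\inf\mathcal I$, so this event has probability at least $1/4$.

Let $f$ be the projection of $T'$ onto the central subinterval of $\mathcal I$ of length $D/2$. Then $\operatorname{Var}f\ge t_0D^2/32$. A flip moves $T'$ by less than $D/4$, so it can change $f$ only if $T'\in\mathcal I$. Thus $\mathcal D(f)\le\|d\|^2\pi$, and $\pi\ge t_0\eta^2/32$. $\square$

### A.1. Statistics of the Data

Let $X$ and $Z$ have columns $x_i$ and $z_i$. Let $g=Zy/n$, and let $\bar x^\pm,\bar z^\pm$ be the class averages. An $N\times n$ matrix with independent, centered, unit-variance, uniformly sub-Gaussian entries has all its singular values within $C\sqrt n$ of $\sqrt N$, with probability at least $1-2e^{-n}$ (Vershynin, 2018, Theorem 4.6.1). Combining this with Gaussian and $\chi^2$ tail bounds and $\log p=o(n)$, we obtain events of probability tending to one on which, with deterministic $o(\cdot)$ terms,
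$$\max_j\Big|\frac1n\sum_iz_{ij}^2-1\Big|=o(1),\qquad\|\bar z^\pm\|_\infty=o(1),\qquad\|g\|^2=c+o(1+c),$$
$$\|X\|^2\le Cn(1+c),\qquad\text{and, if }c\to\infty,\quad\|Z^\top Z/p-I_n\|=o(1).$$
In particular $\|g\|_\infty=o(1)$ and, for every $u$,
$$\frac1n\sum_i\|u\odot x_i\|^2\le C\|u\|^2,\qquad\frac1n\sum_i(u^\top x_i)^2\le C(1+c)\|u\|^2. \tag{4}$$
We argue along an arbitrary sequence of data sets in these events and of penalties in $\Gamma$, passing to subsequences when needed. This gives convergence in probability, uniformly over $\Gamma$. From now on, $\mathbb E$ and $\mathbb P$ refer to a uniformly chosen sample $(x,y)=(x_i,y_i)$ and an independent mask.

### A.2. Consequences of a Large Weight

Let $\ell$ be admissible and let $(w,w_0)$ minimize (1). After a shift of $w_0$, the argument of $\ell$ is
$$S=y_i(w_0+\varepsilon w^\top x_i)+d_i^\top\xi,\qquad d_i=y_i\,w\odot(x_i-\alpha\mathbf 1).$$
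Optimality provides $\theta=\theta(i,b)\in-\partial\ell(S)\subseteq[0,1]$ such that
$$\mathbb E[\theta y]=0,\qquad\varepsilon v=2\gamma w+h, \tag{5}$$
where $v=\mathbb E[\theta yx]$ and $h=-\mathbb E[\theta y\,\xi\odot(x-\alpha\mathbf 1)]$. Since $\ell'(0^+)<0$, there are constants $s_0,\theta_0>0$ such that $\theta\ge\theta_0$ whenever $S\le s_0$.

Put $\bar\theta_i=\mathbb E_b\theta$ and $m^2=\frac1n\sum_i\bar\theta_i^2\le1$. For $s\in(0,1)$, let $A_{is}$ be the less likely of $\{b:\theta(i,b)>s\}$ and its complement, and let $t_{is}\le1/2$ be its probability. By monotonicity of $\partial\ell$, the first of these two sets is a threshold set for $-d_i$, and the second is one for $d_i$. Put $\Delta_i=\int_0^1t_{is}\,ds$ and $\Delta=\frac1n\sum_i\Delta_i$. From $\theta=\int_0^11\{\theta>s\}\,ds$ we get, for any centered function $U$ of the mask,
$$\Delta_i\le\min(\bar\theta_i,1-\bar\theta_i),\quad\ \mathbb E_b|\theta-\bar\theta_i|\le2\Delta_i,\quad\ |\mathbb E_b\theta U|\le\int_0^1\mathbb E_b[1_{A_{is}}|U|]\,ds. \tag{6}$$
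Let $I_{ij}=\int_0^1|\mathbb E_b[1_{A_{is}}\xi_j]|\,ds\le\Delta_i$. By (3) and (5), whenever $w_j\ne0$,
$$2\gamma|w_j|+\frac1n\sum_i|x_{ij}-\alpha|\,I_{ij}=\varepsilon|v_j|\le Cm, \tag{7}$$
where the last bound is Cauchy–Schwarz. In the rest of this subsection we suppose that, for some fixed $\eta\in(0,1]$,
$$c\to\infty\quad\text{and}\quad|w_{j_0}|\ge\eta\|w\|>0\ \text{ for some }j_0\le k. \tag{H}$$

**Step 1: $\theta$ depends little on the mask.** We claim that
$$\gamma\|w\|+\alpha\Delta\le Cm,\qquad\|h\|\ge a\sqrt c\,m. \tag{8}$$
The bound on $\gamma\|w\|$ is (7) at $j_0$, and it shows that $m>0$.

For $\alpha>0$, call $i$ *good* if $\|w\odot x_i\|\le\eta\alpha\|w\|/16$. Let $J=\{j:|w_j|\ge\eta\|w\|/8\}$, so that $|J|\le64/\eta^2$. For good $i$, the triangle inequality gives three facts:

- $\|d_i\|_\infty\ge\frac{15}{16}\eta\alpha\|w\|\ge\frac\eta2\|d_i\|$;
- every $j$ with $|d_{ij}|\ge\|d_i\|_\infty/4$ lies in $J$;
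- $|x_{ij}|\le\alpha/2$ for all $j\in J$.

Lemma A.1(c) yields $\sum_{j\in J}I_{ij}\ge a\Delta_i$. Summing (7) over $J$ then gives $\frac\alpha n\sum_{i\text{ good}}\Delta_i\le Cm$. By (4), the other samples form a fraction at most $C/\alpha^2$. Since $\Delta_i\le\bar\theta_i$, Cauchy–Schwarz shows that they contribute at most $Cm$ to $\alpha\Delta$.

Finally, $v=\mu\,\mathbb E\theta+Z(y\odot\bar\theta)/n$ has norm $(1+o(1))\sqrt c\,m$. With (5), this gives the bound on $\|h\|$.

**Step 2: $\log(1/m)=o(c)$.** Suppose first that $\gamma\ge\gamma_n$. One class has $y_iw_0\le0$, and by (4) at least half of its samples satisfy $|w^\top x_i|\le C\sqrt c\|w\|$. If this bound is at most $s_0$, then (2) gives $\bar\theta_i\ge a_0\theta_0$ for these samples, so $m\ge a$. Otherwise (8) gives $m\ge a\gamma/\sqrt c$. The claim follows in both cases.

Suppose now that $\alpha\to\infty$, with $\gamma$ arbitrary. Let $\bar x$ be the sample mean and $r_j=\varepsilon(\mu_j+g_j)/(\alpha-\bar x_j)$. Then $\|r\|_\infty\to0$ and $\|r\|^2\le Cc/\alpha^2$. Under $\mathbb P'$, draw $i$ uniformly and then independent bits of means $\varepsilon+y_ir_j$. The choice of $r$ gives $\mathbb E'S=0$. By (4), and by (2) on the good samples,
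$$\mathbb E'(S-yw_0)^2\le C(c+\alpha^2)\|w\|^2,\qquad\mathbb E'|S|\ge a\alpha\|w\|.$$
Since $|w_0|\le\mathbb E'|S|+\mathbb E'|S-yw_0|$, it follows that $\mathbb E'S^2\le C(1+c/\alpha^2)(\mathbb E'|S|)^2$. The negative part of $S$ has mean $\frac12\mathbb E'|S|$, so Cauchy–Schwarz gives $\mathbb P'(S<0)\ge a/(1+c/\alpha^2)$. Also $\mathbb E(d\mathbb P'/d\mathbb P)^2\le e^{\|r\|^2/(\varepsilon\delta)}$. Therefore
$$m\ge\theta_0\,\mathbb P(S<0)\ge\theta_0\,\mathbb P'(S<0)^2\,e^{-Cc/\alpha^2}=e^{-o(c)}.$$

**Step 3: $\alpha$ is exponentially large.** For a unit vector $u$ and $R\ge1$, the bounds (2), (4), (6) and (8) give
$$|u^\top h|\le\frac1n\sum_i\big(\alpha+\|u\odot x_i\|\big)\big(R\Delta_i+e^{-R^2}\big)\le CRm+C(1+\alpha)e^{-R^2}.$$
This is the truncation argument behind the level-1 inequality (Talagrand, 1996). Take $R^2=\log(e(1+\alpha)/m)$ and compare with (8) to get $c\le CR^2$. By Step 2,
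$$\alpha\to\infty\quad\text{and}\quad c\le C\log\alpha. \tag{9}$$

**Step 4: $\bar\theta$ is nearly constant.** Call $i$ *typical* if $\|w\odot x_i\|+|w^\top x_i|\le\alpha^{2/3}\|w\|$. By (4) and (9), the other samples form a fraction $O(c\,\alpha^{-4/3})=o(1/\alpha)$. For typical $i$ and either sign, (2) gives
$$\mathbb P_b\big(\pm(S-y_iw_0)\ge a_0\alpha\|w\|/2\big)\ge a_0. \tag{10}$$
Fix $\vartheta_\pm\in-\partial\ell(\pm w_0)$. By (10), each of the events $\theta\le\vartheta_{y_i}$ and $\theta\ge\vartheta_{y_i}$ has probability at least $a_0$. Hence (6) gives $|\bar\theta_i-\vartheta_{y_i}|\le2\Delta_i/a_0$, and (8) gives
$$\frac1n\sum_i|\bar\theta_i-\vartheta_{y_i}|\le C/\alpha. \tag{11}$$
Now $\mathbb E[\theta y]=0$ forces $\vartheta_+-\vartheta_-\to0$, while $\max\vartheta_\pm\ge\theta_0$. Along a subsequence, $\vartheta_\pm\to\vartheta>0$. Then $m\to\vartheta$, $\mathbb E\theta\to\vartheta$, and $v_j\to\vartheta\mu_j$ for $j\le k$.

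**Step 5: the exact constant.** Suppose also that Assumption 3.1 holds with $\tau>0$. By (9), $\tau<\infty$ and $\log\alpha\asymp c$. We claim that
$$\Lambda:=\frac\alpha n\sum_{i\text{ typical}}\int_0^1t_{is}\,1\{t_{is}\le c^{-1/2}\}\,ds\ \ge\ 2\varepsilon\vartheta\tau-o(1). \tag{12}$$
Take $u=g/\|g\|$ and $U=u^\top\xi$. Since $\|Z^\top Z/p-I_n\|\to0$, we have $u^\top v=(\vartheta+o(1))\sqrt c$. By (4), (5) and (8),
$$(\varepsilon\vartheta+o(1))\sqrt c=\alpha\,\mathbb E[\theta yU]+O(1).$$
Fix $\rho>0$ and let $R=(1+\rho)\sqrt{2\varepsilon\delta\log\alpha}$. Since $R\|u\|_\infty\to0$, Bernstein's inequality gives $\mathbb P(|U|>R)\le2\alpha^{-(1+\rho)^2+o(1)}$. Each moment of $U$ is bounded, so Hölder's inequality gives $\mathbb E(|U|-R)_+=o(1/\alpha)$.

For a set $A$ of probability $t$, we therefore have $\mathbb E[1_A|U|]\le Rt+o(1/\alpha)$. If $t>c^{-1/2}$, we use instead $\mathbb E[1_A|U|]\le\sqrt t\le c^{1/4}t$. Atypical samples contribute $o(1)$. By (6) and (8),
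$$\alpha\,\mathbb E[\theta yU]\le R\Lambda+Cc^{1/4}.$$
Since $\sqrt c/R\to2\tau/(1+\rho)$ and $\rho$ is arbitrary, (12) follows.

### A.3. Proof of Proposition 3.2

(a) For the square loss, (1) equals $\frac1n\sum_i(1-\mathbb E_bS)^2+\sum_jD_jw_j^2$, where $D_j=\gamma+\frac{\varepsilon\delta}n\sum_i(x_{ij}-\alpha)^2$. By Section A.1, all the $D_j$ are within a constant factor of $\gamma+1+\alpha^2$. Stationarity gives $D_jw_j=(Xr)_j$ for some $r\in\mathbb R^n$. The first $k$ rows of $X$ have norm at most $C\sqrt n$. When $p\ge Cn$, the other rows form a matrix with smallest singular value at least $\sqrt p/2$, with probability tending to one. Hence $|w_j|\le C\sqrt{n/p}\,\|w\|$ for $j\le k$.

With one mask, stationarity gives $w=\sum_ir_i\tilde x_i$ with $\sum_ir_i=0$. So $w$ lies in the span of the vectors $(\tilde x_i-\alpha\delta\mathbf 1)/\sqrt{\varepsilon+\varepsilon\delta\alpha^2}$. Their entries beyond the first $k$ are independent, centered, of unit variance and sub-Gaussian uniformly in $\alpha$. The same two bounds apply to the matrix with these columns.

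(b) It suffices to rule out (H). Under (H), $\vartheta_+-\vartheta_-\to0$, which for the logistic loss means $w_0\to0$. Since $\ell''(0)>0$, the bounds (6) and (10) give $\Delta_i\ge a\min(1,\alpha\|w\|)$ for typical $i$. Then (8) and (9) imply $\alpha^2\|w\|\le C$. As $\ell'$ is $1$-Lipschitz, $\operatorname{Var}_b\theta\le\|d_i\|^2$. So for every unit vector $u$,
$$|u^\top h|\le\frac1n\sum_i\|d_i\|\,\|u\odot(x_i-\alpha\mathbf 1)\|\le C\alpha^2\|w\|\le C.$$
This contradicts (8), because $m\to\vartheta>0$ and $c\to\infty$. $\square$

### A.4. Proof of Theorem 3.3

For $\tau=0$, the claim is that the error is at least the Bayes error. Let $\tau>0$, so that $c\to\infty$. We show that (H) implies $|\mu_{j_0}|\ge\bar\tau$.

For typical $i$ we have $|d_{ij_0}|\ge\frac\eta2\|d_i\|$. Lemma A.1(b) thus gives $\frac\alpha n\sum_iI_{ij_0}\ge(\min(\varepsilon,\delta)-o(1))\Lambda$. Also $\frac1n\sum_i|x_{ij_0}|I_{ij_0}\le C\sqrt\Delta\to0$. Inserting these bounds and (12) in (7) yields
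$$\varepsilon\vartheta|\mu_{j_0}|\ge\min(\varepsilon,\delta)\cdot2\varepsilon\vartheta\tau.$$
Consequently $w_j=o(\|w\|)$ for each $j\le k$ with $|\mu_j|<\bar\tau$. Cauchy–Schwarz on the remaining coordinates of $\mu$ gives the theorem. $\square$

### A.5. Proof of Theorem 3.4

Here $\alpha\to\infty$ and $c=O(\log\alpha)$. Shift the intercept so that $S=yw_0+w^\top V$, where $V=y\,b\odot(x-\alpha\mathbf 1)$. Then $\mathbb EV=\varepsilon(\mu+g)$. Put $W=\alpha w$, $\kappa=\|\mu_\lambda\|_1/2$ and $W^*=\mu_\lambda/\kappa$, so that $\|W^*\|_1=2$. Since $(1-S)_+=1-S+(S-1)_+$,
$$G:=\frac\alpha\varepsilon(\mathcal E-1)=-(\mu+g)^\top W+\frac\alpha\varepsilon\mathbb E(S-1)_++\frac\kappa2\|W\|^2.$$
Let $G^*=-\mu^\top W^*+\frac\kappa2\|W^*\|^2=-2\lambda-\frac\kappa2\|W^*\|^2$.

**Upper bound.** Take $W=(1-\alpha^{-1/2})W^*$ and $w_0=\frac12\mathbf 1^\top W$. For every mask, $|w_0-W^\top b|\le1-\alpha^{-1/2}$. With $M=\sum_{j\le k}|W^*_jx_j|$, this gives
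$$\alpha(S-1)_+\le(M-\sqrt\alpha)_+\le M^2/\sqrt\alpha.$$
Hence $\min G\le G^*+o(1)$.

**Lower bound.** We tilt the masks of the two classes in opposite directions. Let $\mathbb P_\pm$ be the product laws on masks with means
$$q_j^\pm=\frac12\mp\frac{(\mu-\mu_\lambda)_j}{2\lambda}\quad(j\le k),\qquad q_j^\pm=\varepsilon\mp\frac{g_j}{2\lambda}\quad(j>k).$$
These lie in $[0,1]$ for large $n$. The first $k$ bits contribute a bounded factor to the likelihood ratio $d\mathbb P_\pm/d\mathbb P_b$. Since $\|g\|_\infty\to0$, the log-likelihood ratio of the other bits has, under $\mathbb P_\pm$, variance $O(\|g\|^2)=O(\log\alpha)$ and mean
$$(1+o(1))\sum_{j>k}\frac{g_j^2}{8\lambda^2\varepsilon\delta}=\Big(\frac{\tau^2}{\lambda^2}+o(1)\Big)\log\alpha.$$
As $\lambda>\tau$, Chebyshev's inequality shows that the event $B_\pm=\{d\mathbb P_\pm/d\mathbb P_b>\alpha/(8\varepsilon\lambda)\}$ has $\mathbb P_\pm(B_\pm)\to0$.

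Let $L_\pm$ be the density with respect to $\mathbb P_b$ of $\mathbb P_\pm$ conditioned on $B_\pm^c$. For large $n$, $L_\pm\le\alpha/(4\varepsilon\lambda)$. The covariance of $b$ under $\mathbb P_\pm$ is at most $I_p$, so conditioning moves its mean by $O(\mathbb P_\pm(B_\pm)^{1/2})=o(1)$ in Euclidean norm. Also $\|\bar x^\pm\|\le C\sqrt{1+c}=o(\alpha)$. Therefore, in Euclidean norm,
$$\frac{2\lambda}\alpha\mathbb E[L_yV]=\lambda(q^--q^+)+o(1)=\mu+g-\mu_\lambda+o(1).$$
Since $0\le2\varepsilon\lambda L_y/\alpha\le1$ and $L_y$ has mean one in each class, for all $(W,w_0)$,
$$\frac\alpha\varepsilon\mathbb E(S-1)_+\ge2\lambda\,\mathbb E[L_y(S-1)]\ge(\mu+g-\mu_\lambda)^\top W-2\lambda-o(1)\|W\|.$$
Thus $G\ge G^*+\frac\kappa2\|W-W^*\|^2-o(1)\|W\|$. With the upper bound, the minimizer satisfies $\|W-W^*\|\to0$.

**Finitely many masks.** The argument uses the law of the masks only through the class averages of $V$, $L_yV/\alpha$ and $L_y$. With $K$ masks per sample, the first two have mean squared error $O(\alpha^2p/(nK))=o(1)$. The third is $1+O_P(\alpha/\sqrt{nK})=1+o_P(p^{-1/2})$.

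Divide $L_\pm$ by its empirical mean. The class averages of $L_yV/\alpha$ have norm $O_P(\sqrt p)$, so they change by $o_P(1)$. The condition $2\varepsilon\lambda L_y/\alpha\le1$ still holds with probability tending to one. Both bounds on $G$ therefore remain valid. $\square$

### A.6. Proofs of Theorem 3.5 and Corollary 3.6

For $\tau<\|\mu\|_\infty$, Theorem 3.4 with $\lambda\downarrow\tau$ gives the upper bound on the error. For $\tau=0$ this is the Bayes error, so assume $\tau>0$.

Along a subsequence, let $\beta\in\mathbb R^k$ be the limit of the first $k$ coordinates of $w/\|w\|$, with $\beta=0$ if $w=0$. If $\beta=0$, the error tends to $1/2$. Suppose $\beta\ne0$, so that (H) holds and the notation and conclusions of Section A.2 apply. It remains to show that $\tau\le\|\mu\|_\infty$, and that $\mu^\top\beta\le\mu^\top u_\tau$ when $\tau<\|\mu\|_\infty$.

Put $\omega=1-\theta$. It equals $1$ on $\{S>1\}$ and $0$ on $\{S<1\}$. By (5), it has the same mean $\bar\omega$ in both classes. One of $\vartheta_\pm$ equals $1$, so $\vartheta=1$, and (11) gives $\bar\omega\le C/\alpha$. Using (8), pass to a subsequence along which $\alpha\bar\omega\to2\varepsilon\lambda$ and $2\gamma\|w\|\to\varepsilon\kappa$, with $\lambda,\kappa\ge0$. By (6), $\Lambda\le\alpha\Delta\le\alpha\bar\omega$, so (12) gives $\lambda\ge\tau$.

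For $j\le k$ we have $|\mathbb E[\omega y\xi_jx_j]|\le C\sqrt{\bar\omega}\to0$. Hence
$$h_j=\frac\alpha2\big(\mathbb E[\omega b_j\mid y=-1]-\mathbb E[\omega b_j\mid y=1]\big)+o(1), \tag{13}$$
and $|h_j|\le\varepsilon\lambda+o(1)$. We next show that this bound is attained when $\beta_j\ne0$.

Let $S_0=y(w_0-\alpha w^\top\xi)$ and $\zeta=\alpha^{2/3}\|w\|$. By (4) and (9), $\mathbb P(|S-S_0|>\zeta)=o(1/\alpha)$. Within each class we thus have $\mathbb P_b(S_0>1+\zeta)\le C/\alpha$, and Lemma A.1(a) gives
$$\mathbb E_b(S_0-1-\zeta)_+^2\le C\alpha\|w\|^2/\log\alpha.$$
Consider the masks for which $S_0\ge1-\zeta$ and flipping $b_j$ increases $S_0$. After the flip, $S_0-1-\zeta\ge\alpha|w_j|/2\ge a\alpha\|w\|$. These masks therefore have probability $O(1/(\alpha\log\alpha))$.

So, outside an event of probability $o(1/\alpha)$, $\omega>0$ implies that $b_j$ takes the value that maximizes $S_0$. For $\beta_j>0$, this value is $1$ in class $-1$ and $0$ in class $1$. For $\beta_j<0$, the classes are exchanged. By (13), $h_j\to\varepsilon\lambda\operatorname{sign}(\beta_j)$. Passing to the limit in (5), and viewing $\mu$ in $\mathbb R^k$,
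$$\mu-\kappa\beta\in\lambda\,\partial\|\beta\|_1,\qquad\lambda\ge\tau. \tag{14}$$
A nonzero coordinate of $\beta$ gives $\tau\le\lambda\le\|\mu\|_\infty$. This settles the case $\tau>\|\mu\|_\infty$.

Let $\tau<\|\mu\|_\infty$ and $\hat\beta=\beta/\|\beta\|$. By (14), $\mu^\top u-\lambda\|u\|_1\le\kappa\beta^\top u$ for all $u$, with equality at $\hat\beta$. So $\hat\beta$ maximizes $\mu^\top u-\lambda\|u\|_1$ on the unit sphere. Likewise $\mu^\top u-\tau\|u\|_1\le\mu_\tau^\top u$, with equality at $u_\tau$, so $u_\tau$ is the unique maximizer for the parameter $\tau$.

If $\lambda=\tau$, then $\hat\beta=u_\tau$. If $\lambda>\tau$, adding the two optimality inequalities gives $\|\hat\beta\|_1\le\|u_\tau\|_1$. In both cases, since $\mu^\top\hat\beta\ge0$ and $\|\beta\|\le1$,
$$\mu^\top\beta\le\mu^\top\hat\beta\le\mu^\top u_\tau-\tau\big(\|u_\tau\|_1-\|\hat\beta\|_1\big)\le\mu^\top u_\tau.$$
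This proves Theorem 3.5.

For the corollary, choose $\lambda>0$ with $Q(\mu^\top u_\lambda)<Q(\|\mu\|)+\rho$. For each integer $l\ge1$, take $\alpha=l$, $K=l^3$ and $\gamma$ as in Theorem 3.4. If the claim failed for every $l$, we could choose $n_l\uparrow\infty$ along which the expected error exceeds $Q(\|\mu\|)+\rho$. This sequence satisfies Assumption 3.1 with $\tau=0$, and $\alpha^2p/(nK)\to0$ along it. That contradicts Theorem 3.4. $\square$
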